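# Computing Optimized Rectilinear Regions with a Single Brush Stroke

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an $N\times N$ grid of pixels with real gains, and ask for a *rectilinear* region of largest total gain, that is, a connected region with no gap in any row or column. Yoda, Fukuda, Morimoto, Morishita, and Tokuyama (1997) solved this problem in $O(N^3)$ time by sorting the regions into eleven types and giving four different recurrences.

We give a simpler proof of the same theorem. The rectilinear regions are exactly the sets painted by a vertical brush that moves to the right and whose ends never grow after they have shrunk. An optimal region is therefore a heaviest path in an acyclic graph of size $O(N^3)$.

## 1 Introduction

A database can often be summarized by a rule saying that the records whose values for two numeric attributes fall in some planar region tend to have some property. Finding a good rule of this kind is a geometric optimization problem, and its difficulty depends on which shapes are allowed.

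### Two-Dimensional Association Rules

Fukuda *et al.* (1996) cut the range of each attribute into $N$ buckets, so that the $M$ records fall into the pixels of an $N\times N$ grid. For a parameter $\tau$, the *gain* of a pixel is the number of its records that have the property, minus $\tau$ times the number of all its records. Their method approximates a region of optimized confidence or support by maximizing the total gain for $O(\log M)$ values of $\tau$.

### Rectilinear Regions

Yoda *et al.* (1997) proposed rectilinear regions as a remedy for overfitting. Their main theorem (Theorem 3.1 there) states that a rectilinear region of maximum gain can be found in $O(N^3)$ time. Their $O(N^3\log M)$-time approximation algorithms call this procedure as a subroutine.

Their proof distinguishes eleven types of region by the rise and fall of the upper and lower boundaries. It groups the types into four tables, each with its own recurrence and boundary conditions. Two of the recurrences use auxiliary tables of running maxima, and another subtracts pixels and is evaluated in the opposite order.

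### Main Results

We prove the same theorem, for arbitrary real gains, without classifying the regions. The proof consists of two short lemmas and a heaviest-path computation.

The obstacle in a column-by-column algorithm is that each column must overlap the previous one. This condition ties the two boundaries together, so the search over previous columns takes a different form for each combination of rising and falling boundaries. We avoid the search by keeping track of a *brush*, which may be only a part of the last column. When the brush shrinks, the pixel that it leaves stays in the region. The brush can thus shrink to the overlap of two columns, cross over, and grow again. The region is connected simply because the brush is never empty, and every move is scored by the same formula.

### Related Work

The closest work is that of Yoda *et al.* (1997). Three of their recurrences already extend a column by one pixel, and their four tables correspond to the four values of the two bits that we store with a brush. Katoh (2000) surveys optimal-region problems on arrays.

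The two bits are a known device. Conway and Guttmann (2026, Appendix A.2) use them to count rectilinear regions, under the name *convex polyominoes*, one whole column at a time. Applied directly to our problem, that scheme has $O(N^2)$ transitions per state and takes $O(N^5)$ time. We also recall the scheme from programming contests (SGU 167, "I-country"; Codeforces 273D, "Dima and Figure"), where the transitions can be accelerated by prefix tables whose ranges depend on the bits. Splitting a transition into single-site steps is likewise familiar in lattice enumeration (Enting 1980). Our contribution is the description of rectilinear regions as brush strokes, which removes both the cases and the acceleration step.

For $n$ weighted points in general position, González-Aguilar *et al.* (2021) find a rectilinear convex hull of maximum weight in $O(n^3)$ time, and Fernández Goycoolea *et al.* (2026a) improve this to $O(n^2\log^2 n)$. The latter authors also give a three-phase sweep for related problems (2026b). These hulls may be disconnected, and a grid has $n=N^2$ pixels, so those bounds do not yield the theorem proved here.

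## 2 Pixel Regions and Their Gains

**Definition 2.1** Let $G(i,j)$ be the pixel in row $i$ and column $j$ of an $N\times N$ grid, with rows numbered upward and columns rightward. A set of pixels is *connected* if any two of its pixels are joined by a chain of its pixels in which successive ones share a side. A *rectilinear region* is a nonempty connected set that meets each row and each column in an interval of consecutive pixels, or not at all. ∎

This is the notion of connectivity used by the recurrences of Yoda *et al.* Contact at corners is treated at the end of Section 3.

**Definition 2.2** Each pixel $G(i,j)$ has a real gain $g_{i,j}$. For a set $P$ of pixels, $\mathit{gain}(P)$ is the sum of their gains. An *optimized-gain* rectilinear region is one of maximum gain. ∎

As in the original theorem, an arithmetic operation or a comparison takes unit time.

## 3 Algorithm for Optimized Rectilinear Regions

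### Brush Strokes

**Definition 3.1** For $1\le m\le N$ and $1\le s\le t\le N$, the *brush* $(m,[s,t])$ is the set of pixels of column $m$ in rows $s,\dots,t$. Its *ends* are the bottom $s$ and the top $t$. A *move* turns a brush into another brush in one of three ways:

- *Advance:* increase $m$ by one.
- *Grow at an end:* increase $t$ by one, or decrease $s$ by one.
- *Shrink at an end:* decrease $t$ by one, or increase $s$ by one.

A sequence $B_1,\dots,B_k$ of brushes ($k\ge1$) linked by moves is a *stroke* if **no end grows after that same end has shrunk**. The stroke *paints* the set $B_1\cup\dots\cup B_k$. ∎

```
row 5   .  .  #  .      column 1:  [2,3]
row 4   .  #  #  #      column 2:  [2,3] [1,3] [1,4] [2,4] [3,4]
row 3   #  #  #  .      column 3:  [3,4] [3,5] [4,5] [4,4]
row 2   #  #  .  .      column 4:  [4,4]
row 1   .  #  .  .
```

Figure 1: A Rectilinear Region (Left) and a Stroke That Paints It (Right)

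**Lemma 3.1** *A sequence of brushes linked by moves is a stroke if and only if the brush never returns to a row that it has left.*

**Proof:** The brush can leave a row $r$ only by shrinking, say at the top. In a stroke $t$ never increases afterward, so $t<r$ from then on. The bottom is symmetric.

Conversely, suppose that an end grows after it has shrunk. In the list of the moves made at that end, some shrink is directly followed by a growth. This growth restores the row that the shrink removed. ∎

**Lemma 3.2** *The sets painted by strokes are exactly the rectilinear regions. If the stroke $B_1,\dots,B_k$ paints $P$, then, with $B_0=\emptyset$,*

$$\mathit{gain}(P)=\sum_{i=1}^{k}\mathit{gain}(B_i\setminus B_{i-1}).\tag{1}$$

**Proof:** Let a stroke paint $P$. Each brush is connected, and successive brushes overlap or lie side by side, so $P$ is connected. The brushes in a given column are consecutive in the stroke and successive ones overlap, so they paint an interval. By Lemma 3.1, the brushes that meet a given row are also consecutive in the stroke. From one of them to the next, the pixel covered in that row stays in place or moves one step to the right. Hence the painted part of the row is an interval, and each of its pixels lies in $B_i\setminus B_{i-1}$ for exactly one $i$. Thus $P$ is rectilinear and (1) holds.

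Conversely, let $P$ be rectilinear, and let $I_m$ be the interval of rows that it occupies in column $m$. Since $P$ is connected, it occupies consecutive columns $a,\dots,b$, and $I_m\cap I_{m+1}\ne\emptyset$ for $a\le m<b$. Start with the brush $(a,I_a)$, and for $m=a,\dots,b-1$ proceed as follows, shrinking and growing as many times as needed:

$$(m,I_m)\ \xrightarrow{\text{shrink}}\ (m,\,I_m\cap I_{m+1})\ \xrightarrow{\text{advance}}\ (m+1,\,I_m\cap I_{m+1})\ \xrightarrow{\text{grow}}\ (m+1,I_{m+1}).$$

The union of these brushes is $P$. A row that the brush leaves in column $m$ belongs to $I_m$ but not to $I_{m+1}$. As $P$ has no gap in that row, the row belongs to no $I_j$ with $j>m$, and the brush never returns to it. By Lemma 3.1, the sequence is a stroke. ∎

### Optimized-Gain Rectilinear Regions

To continue a stroke, we need to know only the current brush and which of its ends have shrunk.

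**Theorem 3.1** *For any real gains on an $N\times N$ grid, an optimized-gain rectilinear region can be found in $O(N^3)$ time.*

**Proof:** Form a directed graph on the pairs $(B,S)$, where $B$ is a brush and $S\subseteq\{\text{top},\text{bottom}\}$. For each move $B\to B'$ other than a growth at an end in $S$, draw an arc

$$(B,S)\longrightarrow(B',S')\qquad\text{of weight }\ \mathit{gain}(B'\setminus B),$$

where $S'$ is $S$ together with the end that shrinks, if there is one. Add a source, with an arc of weight $\mathit{gain}(B)$ to each $(B,\emptyset)$. Along a path from the source, $S$ is the set of ends that have shrunk so far. The paths from the source with at least one arc are therefore exactly the strokes. By Lemma 3.2, a heaviest such path paints an optimized-gain rectilinear region.

The graph is acyclic. Indeed, neither $m$ nor $S$ ever decreases, so both would be constant on a cycle. But while $S$ is constant, each end moves in only one direction: inward if it is in $S$, and outward otherwise.

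There are $O(N^3)$ pairs, each with at most five outgoing arcs and at most one arc from the source. Each weight is a sum over a possibly empty interval of one column, and takes constant time to obtain from the prefix sums of the columns. We find a heaviest path in the usual way (Cormen *et al.* 2009, Section 24.2). Put $f(\text{source})=0$, and for the other vertices $v$, in topological order, compute

$$f(v)=\max_{u\to v}\ \bigl(f(u)+\mathit{weight}(u\to v)\bigr),$$

where an empty maximum is $-\infty$. Trace the maximizing arcs back from a pair with the largest value of $f$, and output the disjoint sets $B_i\setminus B_{i-1}$ along this path. The topological sort and the recurrence take time linear in the size of the graph, and the output has at most $N^2$ pixels. The total time is $O(N^3)$. ∎

### Other Conventions

On a grid with $N_A$ rows and $N_B$ columns there are $O(N_A^2N_B)$ brushes, and the same proof gives $O(N_A^2N_B)$ time. If the empty region is admitted, we return it when the optimum is negative.

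If pixels that share only a corner also count as adjacent, we add the diagonal moves $(m,[r,r])\to(m+1,[r',r'])$ with $r'=r\pm1$. Such a move counts as a growth at the leading end and a shrink at the other. In the converse part of Lemma 3.2, two successive columns of $P$ may now touch only at a corner. The brush then shrinks to the pixel at that corner, moves diagonally, and grows, again leaving only rows of $I_m\setminus I_{m+1}$. The remaining arguments are unchanged, except that successive brushes may touch at a corner and a pair has at most seven outgoing arcs.

## References

Conway, A. R., and Guttmann, A. J. 2026. $k$-convex polyominoes by semi-perimeter. arXiv:2606.13845.

Cormen, T. H.; Leiserson, C. E.; Rivest, R. L.; and Stein, C. 2009. *Introduction to Algorithms*, third edition. MIT Press.

Enting, I. G. 1980. Generating functions for enumerating self-avoiding rings on the square lattice. *Journal of Physics A* 13:3713–3722.

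Fernández Goycoolea, J.; Herrera, L. H.; Pérez-Lantero, P.; and Seara, C. 2026a. Near-quadratic algorithms for maximum rectilinear convex subsets. arXiv:2612.33500.

Fernández Goycoolea, J.; Herrera, L. H.; Pérez-Lantero, P.; and Seara, C. 2026b. Rectilinear convex hull of uncertain points. arXiv:2612.33493.

Fukuda, T.; Morimoto, Y.; Morishita, S.; and Tokuyama, T. 1996. Data mining using two-dimensional optimized association rules: Scheme, algorithms, and visualization. In *Proceedings of the ACM SIGMOD Conference on Management of Data*, 13–23.

González-Aguilar, H.; Orden, D.; Pérez-Lantero, P.; Rappaport, D.; Seara, C.; Tejel, J.; and Urrutia, J. 2021. Maximum rectilinear convex subsets. *SIAM Journal on Computing* 50(1):145–170.

Katoh, N. 2000. Finding an optimal region in one- and two-dimensional arrays. *IEICE Transactions on Information and Systems* E83-D(3).

Yoda, K.; Fukuda, T.; Morimoto, Y.; Morishita, S.; and Tokuyama, T. 1997. Computing optimized rectilinear regions for association rules. In *Proceedings of the Third International Conference on Knowledge Discovery and Data Mining*, 96–103.
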